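\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short proof of the localization principle for parametric penalty functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this note we give a short direct proof of Dolgopolik's localization principle, by which the global exactness of a
parametric penalty function is decided near the globally optimal solutions of the constrained problem. We observe that
exactness passes to finite unions of sets and holds automatically near every non-optimal point. The principle then
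follows from a single finite subcover. The proof keeps the original hypotheses, and uses neither sequences nor
minimizers of the penalty function. In the last part of the note the same argument gives the other three forms of the
principle, as well as a sufficient condition for the absence of a duality gap.
\end{abstract}

\section{Introduction}

A penalty function is exact if, for a finite value of the penalty parameter, its minimizers are precisely the solutions
of the constrained problem. The idea is due to Eremin \cite{Eremin} and Zangwill \cite{Zangwill}. Some penalty
functions, such as that of Huyer and Neumaier \cite{HuyerNeumaier}, gain smoothness by depending on an additional
variable. Dolgopolik \cite{Parametric} called them \textit{parametric} and developed their general theory.

The central result of that theory is the \textit{localization principle} \cite[Theorem~3.7]{Parametric}. Under mild
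semicontinuity and boundedness assumptions, it says that a parametric penalty function for a finite dimensional problem
is exact if and only if it is bounded below and locally exact at each globally optimal solution. Sufficient conditions
of this kind go back at least to Di Pillo and Grippo \cite{DiPilloGrippo}, and the non-parametric case is
\cite[Theorem~3.17]{Linear}. The principle has since been carried over to general merit functions
\cite{UnifiedI,UnifiedII}, to vector penalty parameters \cite{Vector}, and to well-posed infinite dimensional problems
\cite{WellPosed}.

We know of two methods of proof. The first is the covering argument of \cite{Parametric}, which is the only proof of the
full statement that we have found. It obtains uniform constants near the solution set from one finite subcover, bounds
the penalty term away from the feasible set by means of another, and then reduces the problem to a sublevel set of the
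penalty term. The second method is sequential. In \cite[Theorem~3.10]{Parametric} and \cite{UnifiedI,UnifiedII} one
follows global minimizers of the penalty function as the penalty parameter grows. These minimizers have to be assumed to
exist, or be obtained from stronger semicontinuity and compactness assumptions. The shortest variant argues by
contradiction with points at which the penalty function is below the optimal value. Liu, Bi and Pan
\cite[Proposition~2.1]{LiuBiPan} use it in the non-parametric case, for a coercive objective function or a compact
domain (see also \cite[Proposition~3.22]{Parametric}).

Our goal is to prove the full statement without uniform estimates and without passing to a limit. We treat exactness as
a property of sets, and let each set have its own penalty parameter. Optimal, non-optimal feasible and infeasible points
then all have the same local property, and there is no need to cover them separately. The classification of points into
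these three types, and the two elementary facts in Section~\ref{Sect_Prelim}, come from \cite{Parametric}. What we
contribute is the shorter way of combining them. No result from the literature on penalty functions is used without
proof.

Section~\ref{Sect_Prelim} contains the definitions and the two elementary facts. The principle is proved in
Section~\ref{Subsect_Global}, where we also compare the proof with the earlier ones. Sections~\ref{Subsect_Forms} and
\ref{Subsect_Gap} treat its other forms and the duality gap. The results of \cite{Parametric} that involve the rate of
steepest descent are of a different nature, and we do not consider them.

\section{Preliminaries}
\label{Sect_Prelim}

In this section we describe the setting of \cite{Parametric} and express exactness as an inequality.

Let $X$ and $P$ be metric spaces, $M, A \subset X$, $p_0 \in P$ and $f \colon X \to \mathbb{R} \cup \{ +\infty \}$.
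Consider the problem
$$
  \min f(x) \quad \text{subject to} \quad x \in \Omega := M \cap A. \eqno{(\mathcal{P})}
$$
It is assumed to have a globally optimal solution and a finite optimal value $f^*$. We write $\Omega^*$ for the set of
its globally optimal solutions. Given a function $\varphi \colon X \times P \to [0, +\infty]$ whose zero set is
$M \times \{ p_0 \}$, the \textit{parametric penalty function} is
$$
  F_{\lambda}(x, p) = f(x) + \lambda \varphi(x, p), \qquad (x, p) \in A \times P, \quad \lambda \ge 0,
$$
where $0 \cdot (+\infty) = 0$. It is non-decreasing in $\lambda$, and it equals $f^*$ on $\Omega^* \times \{ p_0 \}$.

From now on $f$ and $\varphi$ are regarded as functions on $A$ and $A \times P$, and neighbourhoods are taken in these
spaces. As in \cite{Parametric}, a function is called lower semicontinuous (l.s.c.) \textit{on} a set if the function
itself, and not merely its restriction to the set, is l.s.c.\ at each point of the set.

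\begin{definition} \label{Def_Exact}
The penalty function $F_{\lambda}$ is
\begin{enumerate}
\item \textit{exact}, if for some $\lambda \ge 0$ its set of global minimizers on $A \times P$ is
$\Omega^* \times \{ p_0 \}$;

\item \textit{exact at} $x^* \in \Omega^*$, if for some $\lambda \ge 0$ the pair $(x^*, p_0)$ is a local minimizer of
$F_{\lambda}$ on $A \times P$;

\item \textit{exact on} a set $C \subset A \times P$, if for some $\lambda \ge 0$ one has $F_{\lambda} \ge f^*$ on $C$.
\end{enumerate}
\end{definition}

Since $F_{\lambda}(x^*, p_0) = f^*$, exactness at $x^* \in \Omega^*$ is the same as exactness on a neighbourhood of
$(x^*, p_0)$. The global counterpart of this remark is standard (cf.\ \cite[Proposition~3.2]{Parametric}).

\begin{proposition} \label{Prp_Inequality}
$F_{\lambda}$ is exact if and only if it is exact on $A \times P$.
\end{proposition}

\begin{proof}
If the points of $\Omega^* \times \{ p_0 \}$ minimize $F_{\lambda}$, then $F_{\lambda} \ge f^*$. Conversely, if
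$F_{\lambda} \ge f^*$, then $F_{\lambda + 1} \ge f^* + \varphi$. Hence $F_{\lambda + 1} \ge f^*$, with equality precisely
where $\varphi = 0$ and $f = f^*$, that is, on $\Omega^* \times \{ p_0 \}$.
\end{proof}

We use two rules for exactness on sets. The second one is the estimate of \cite[Lemma~3.4]{Parametric}.

\begin{lemma} \label{Lmm_Rules}
Let $F_{\nu}$ be bounded below on $A \times P$ for some $\nu \ge 0$.
\begin{enumerate}
\item[(a)] If $F_{\lambda}$ is exact on each of finitely many sets, then it is exact on any subset of their union.

\item[(b)] $F_{\lambda}$ is exact on any set on which $\varphi$ is bounded away from zero.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take the largest of the finitely many values of $\lambda$. For (b), note that $F_{\nu} \ge c$ and
$\varphi \ge \varepsilon > 0$ give $F_{\lambda} \ge c + (\lambda - \nu) \varepsilon \ge f^*$ for large $\lambda$.
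\end{proof}

\section{The localization principle}

In this section we prove \cite[Theorem~3.7]{Parametric}, and then apply the argument to several related results.

\subsection{Global exactness}
\label{Subsect_Global}

\begin{theorem}[Localization Principle] \label{Th_Localization}
Let $A$ be a closed subset of a finite dimensional normed space $X$. Assume that $f$ is l.s.c.\ on $\Omega$, that
$\varphi$ is l.s.c.\ on $A \times \{ p_0 \}$, and that
\begin{equation} \label{Growth}
  \varphi(x, p) \ge \omega(d(p, p_0)) \quad \forall (x, p) \in A \times P,
\end{equation}
where $\omega \colon [0, +\infty) \to [0, +\infty)$ is non-decreasing and vanishes only at zero. Assume also that one
of the sets
\begin{align}
  B &= \big\{ x \in A \mid \varphi(x, p) < \delta \text{ for some } p \in P \big\}, \label{SetOne} \\
  B &= \big\{ x \in A \mid F_{\mu}(x, p) < f^* \text{ for some } p \in P \big\} \label{SetTwo}
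\end{align}
is bounded, for some $\delta > 0$ or some $\mu \ge 0$ respectively. Then $F_{\lambda}$ is exact if and only if it is
exact at every $x^* \in \Omega^*$ and $F_{\nu}$ is bounded below on $A \times P$ for some $\nu \ge 0$.
\end{theorem}

\begin{proof}
Necessity is immediate from Proposition~\ref{Prp_Inequality}. To prove sufficiency, observe that for \textit{every}
$x \in A$ the function $F_{\lambda}$ is exact on a neighbourhood of $(x, p_0)$:
\begin{itemize}
\item if $x \in \Omega^*$, this is the hypothesis;

\item if $x \in \Omega \setminus \Omega^*$, then $F_{\lambda} \ge f > f^*$ near $(x, p_0)$, since $f$ is l.s.c.\ at $x$;

\item if $x \notin \Omega$, then $\varphi$ is positive and l.s.c.\ at $(x, p_0)$, so Lemma~\ref{Lmm_Rules}(b) applies.
\end{itemize}
This neighbourhood contains a set $U_x \times \{ p \mid d(p, p_0) < r \}$ with $U_x \ni x$ open in $A$ and $r > 0$. On
the rest of $U_x \times P$ one has $\varphi \ge \omega(r) > 0$. By Lemma~\ref{Lmm_Rules}, $F_{\lambda}$ is exact on
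$U_x \times P$.

The closure of $B$ is a compact subset of $A$, so finitely many of the sets $U_x$ cover $B$. Hence $F_{\lambda}$ is exact
on $B \times P$. It is also exact on $(A \setminus B) \times P$, where $\varphi \ge \delta$ in case \eqref{SetOne} and
$F_{\mu} \ge f^*$ in case \eqref{SetTwo}. Thus it is exact on $A \times P$, and Proposition~\ref{Prp_Inequality} applies.
\end{proof}

\begin{remark}
(i) The proof in \cite{Parametric} reduces case \eqref{SetOne} to case \eqref{SetTwo}, shows that $\Omega$ and
$\Omega^*$ are closed, and covers a bounded part of $\Omega^*$ by balls of halved radii to obtain a common radius and a
common penalty parameter. It then constructs and covers a second compact set, consisting of infeasible points, in order
to choose a sublevel set of $\varphi$. Finally, it proves exactness on that sublevel set and extends it to $A \times P$.
None of these steps is needed above, because Lemma~\ref{Lmm_Rules}(b) is applied locally, before compactness is used.

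(ii) The sequential argument of \cite{LiuBiPan} can also be adapted to give a short proof of
Theorem~\ref{Th_Localization}. One supposes that $F_n(x_n, p_n) < f^*$ for all $n$, proves that
$\varphi(x_n, p_n) \to 0$, that $p_n \to p_0$ and that $\{ x_n \}$ is bounded, extracts a convergent subsequence, shows
that its limit is feasible and then optimal, and contradicts local exactness. The proof above replaces this chain of
claims with one: each $x \in A$ has a neighbourhood $U_x$ such that $F_{\lambda}$ is exact on $U_x \times P$.

(iii) The assumptions on $X$ and $A$ served only to place $B$ in a compact subset of $A$. If this is assumed directly,
then the proof is valid as it stands in any topological space $X$.
\end{remark}

\subsection{Other forms of the principle}
\label{Subsect_Forms}

Three further statements are called the localization principle in \cite{Parametric}. The next corollary contains
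Theorems~3.8 and 3.9 of that paper.

\begin{corollary}
Let the assumptions of Theorem~\ref{Th_Localization} hold, except for the boundedness of $B$.
\begin{enumerate}
\item $F_{\lambda}$ is exact if and only if it is exact at every $x^* \in \Omega^*$ and, for some $\mu \ge 0$, the set
\eqref{SetTwo} is bounded (possibly empty) and $F_{\mu}$ is bounded below on $A \times P$.

\item Suppose that $F_{\nu}$ is bounded below on $A \times P$ for some $\nu \ge 0$. Then $F_{\lambda}$ is exact on
$B \times P$ for every bounded set $B \subset A$ if and only if it is exact at every $x^* \in \Omega^*$.
\end{enumerate}
\end{corollary}

\begin{proof}
1. Sufficiency is contained in Theorem~\ref{Th_Localization}. If $F_{\lambda}$ is exact, then $F_{\mu} \ge f^*$ on
$A \times P$ for some $\mu$. This gives local exactness and a lower bound, and makes the set \eqref{SetTwo} empty.

2. The proof of exactness on $B \times P$ in Theorem~\ref{Th_Localization} applies to any bounded $B \subset A$. For the
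converse, take for $B$ a bounded neighbourhood of $x^*$ in $A$.
\end{proof}

The remaining form is \cite[Theorem~3.10]{Parametric}. It does not assume \eqref{Growth}. When $X$ is a normed space
and $P$ is a subset of a normed space, $F_{\lambda}$ is called \textit{non-degenerate} if there is a bounded set
$K \subset A \times P$ which, for every sufficiently large $\lambda$, contains a global minimizer of $F_{\lambda}$ on
$A \times P$.

\begin{corollary}
Let $A$ and $P$ be closed subsets of finite dimensional normed spaces, $f$ be l.s.c.\ on $\Omega$, and $\varphi$ be
l.s.c.\ on $A \times P$. Then $F_{\lambda}$ is exact if and only if it is non-degenerate and exact at every
$x^* \in \Omega^*$.
\end{corollary}

\begin{proof}
If $F_{\lambda}$ is exact, then each point of $\Omega^* \times \{ p_0 \}$ is a global minimizer of $F_{\lambda}$ for all
large $\lambda$, which gives both conditions.

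Conversely, a non-degenerate $F_{\lambda}$ attains its minimum for large $\lambda$, and so is bounded below. The three
cases in the proof of Theorem~\ref{Th_Localization}, which do not use \eqref{Growth}, show that $F_{\lambda}$ is exact on
a neighbourhood of each point $(x, p_0) \in A \times P$. The third case also covers the points $(x, p)$ with
$p \ne p_0$, since $\varphi$ is positive and l.s.c.\ there. Finitely many of these neighbourhoods cover the compact
closure of $K$. Thus for large $\lambda$ one has $F_{\lambda} \ge f^*$ on $K$, hence at a global minimizer, hence on
$A \times P$.
\end{proof}

\subsection{Zero duality gap}
\label{Subsect_Gap}

If the level $f^*$ is lowered, then the optimal points need no hypothesis either. This gives the sufficient condition
obtained in \cite[Theorem~3.16 and Proposition~3.18]{Parametric} by means of a perturbation function. Here $X$ is any
metric space.

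\begin{proposition}
Let $A$ be closed, $f$ be l.s.c.\ on $\Omega$, $\varphi$ be l.s.c.\ on $A \times \{ p_0 \}$ and satisfy \eqref{Growth},
and $F_{\nu}$ be bounded below on $A \times P$ for some $\nu \ge 0$. If the set
$$
  B = \big\{ x \in A \mid f(x) < f^*, \ \inf_{p \in P} \varphi(x, p) \le \eta \big\}
$$
is relatively compact for some $\eta > 0$, then $\sup_{\lambda \ge 0} \inf_{A \times P} F_{\lambda} = f^*$.
\end{proposition}

\begin{proof}
The supremum does not exceed $f^*$, since $F_{\lambda} = f^*$ on $\Omega^* \times \{ p_0 \}$. Fix $t < f^*$ and replace
$f^*$ by $t$ in the definition of exactness on a set. Lemma~\ref{Lmm_Rules} remains valid. In the proof of
Theorem~\ref{Th_Localization} the second case now covers all $x \in \Omega$, because $f(x) > t$. That proof therefore
shows that $F_{\lambda} \ge t$ on $B \times P$ for some $\lambda$. At every other point of $A \times P$ one has $f > t$
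or $\varphi \ge \eta$. By Lemma~\ref{Lmm_Rules}, $F_{\lambda} \ge t$ on $A \times P$ for some $\lambda$. Since $t < f^*$
was arbitrary, the result follows.
\end{proof}

\end{document}
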